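# On the price of discriminative learning: A comparison of naive Bayes and every model family

Claude

*Autonomous unpublished manuscript*

## Abstract

Naive Bayes can learn from order $\log n$ examples where logistic regression needs order $n$. We show that such a gap survives every choice of model family, loss and regularizer. On a simple family of distributions, naive Bayes is nearly optimal after $O(\log n)$ examples, while the loss of any discriminative learner that does not overfit stays near chance until it has $\Omega(n)$. A factor of $n$ is the largest gap possible. For independent features of unknown orientation, the largest gap is $m$ examples against $\sqrt{nm}$. Overfitting does offer a way out: on diffuse distributions, every learning algorithm can be imitated to within $\epsilon$ by penalized minimization of training error. This multiplies the sample size by $1/\epsilon$, and we show that this factor is also unavoidable, up to a logarithm.

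## 1 Introduction

A generative learner fits a distribution to inputs and labels together, and derives a classifier from it. A discriminative learner scores each candidate model by how well it predicts the training labels, and returns the best. Vapnik [17] advocated the second approach. Ng and Jordan [12] gave the best-known argument for the first: with $n$ features, naive Bayes may come close to its limiting error after $O(\log n)$ examples, while logistic regression may need $\Omega(n)$.

Their comparison does not tell us whether this advantage belongs to generative learning. The linear lower bound is a worst case over all distributions, and it concerns one model family with no regularizer. A skeptic can reply that a better family, or a better penalty, would do as well as naive Bayes. Under the conditions of [12], the skeptic is right (Proposition 1).

Here we let the discriminative learner choose any model family and any penalty, and we determine how far behind it can still fall.

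(a) If it does not overfit, it can need $\Omega(n)$ examples where naive Bayes needs $O(\log n)$. This holds for 0-1 loss, conditional likelihood and hinge loss alike. Over all learning problems on $n$ binary features, the worst ratio of sample sizes is $\Theta(n)$.

(b) For independent features of unknown orientation, no class of VC dimension $d$ is much better than chance unless the $d$ best features are already informative. The largest gap is then $m$ against $\sqrt{nm}$.

(c) If overfitting is allowed, penalized minimization of 0-1 training error can imitate any algorithm to within $\epsilon_0$, using about $1/\epsilon_0$ times as many examples. For Gaussian naive Bayes this factor is necessary up to a logarithm. The gap can then be one example against exponentially many.

The argument for (a) never examines the structure of the model family. We construct a second, false distribution under which each training example, including each mislabeled one, looks typical and correctly labeled. A learner that succeeds on the false distribution must have a model for it. That model then fits our training set better than the truth does.

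## 2 Preliminaries

Labels lie in $\{-1,1\}$ and, until Section 4, inputs lie in $\mathcal X=\{-1,1\}^n$. A training set $S=\{(x^{(j)},y^{(j)})\}_{j=1}^m$ is drawn iid from a distribution $\mathcal D$. We write $\varepsilon(h)$ and $\hat\varepsilon_S(h)$ for the generalization and training errors of a classifier $h$.

Our first generative model is naive Bayes with the two classes tied by symmetry: $p(y)=1/2$ and $p(x_i=y\mid y)=(1+\theta_i)/2$. Maximum likelihood gives $\hat\theta_i=\frac1m\sum_j y^{(j)}x_i^{(j)}$, and the classifier predicts the sign of

$$\sum_{i=1}^n w_ix_i,\qquad w_i=\log\frac{1+\hat\theta_i}{1-\hat\theta_i}.\tag{1}$$

If each $\theta_i$ is restricted to two values $\pm\theta$, maximum likelihood gives the same rule with $w_i=\operatorname{sign}\hat\theta_i\in\{-1,1\}$. We call this *rounded* naive Bayes. Ties and infinite weights may be handled arbitrarily.

A *discriminative learner* is specified by a set $\mathcal F$ of models, a penalty $R:\mathcal F\to\mathbb R$, and a loss $\ell(f;x,y)\in[0,\infty)$ satisfying

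$$\ell(f;x,1)+\ell(f;x,-1)\ge1\qquad\text{for all } f,x.\tag{2}$$

It returns a minimizer $f_S$ of

$$\hat L_S(f)+R(f),\qquad \hat L_S(f)=\frac1m\sum_{j=1}^m\ell(f;x^{(j)},y^{(j)}).\tag{3}$$

Condition (2) says that no model has expected loss below $1/2$ on a random label. It holds for the 0-1 loss, for $-\log p(y|x)/(2\log2)$, and for half the hinge loss. It is preserved by averaging over dropout or over a distribution on parameters. The definition therefore covers kernel machines, globally optimized neural networks, and Bayesian posteriors over conditional models (for which $R$ is a KL-divergence).

The triple $(\mathcal F,\ell,R)$ may depend on $n$, on $m$, on the family of distributions under study, and on independent random choices. It may not depend on $S$.

Let $L(f)=\mathrm E_{\mathcal D}\,\ell(f;x,y)$. A learner *overfits by at most* $\delta\ge0$ if $\mathrm E[L(f_S)-\hat L_S(f_S)]\le\delta$. Uniform convergence is the usual way to ensure this. For a class $\mathcal H$ of VC dimension $d\ge1$,

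$$\mathrm E\sup_{h\in\mathcal H}|\varepsilon(h)-\hat\varepsilon_S(h)|\le C\sqrt{d/m}\tag{4}$$

(see [4, Chapters 3–4]). Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Analysis of algorithms

Two standard observations mark out where a gap can be found.

**Proposition 1** *Let $h$ threshold $l(x)=\beta_0+\sum_i\beta_ix_i$, where $|\beta_i|\le B$ for $i\ge1$. Let $G(\tau)=\Pr[h(x)=y,\ |l(x)|\le\tau n]$. Then some linear classifier using at most $k$ features has error at most $\varepsilon(h)+G(\tau)+\exp(-k\tau^2/2B^2)$.*

**Proposition 2** *Let $A$ be any algorithm that uses $k$ examples. There is a discriminative learner with 0-1 loss which, given $O(nk/\epsilon_0^2)$ examples from any $\mathcal D$, overfits by at most $\epsilon_0$ and has expected error at most $\epsilon_0$ above that of $A$.*

For Proposition 1, estimate $\frac1n\sum_i\beta_ix_i$ from $k$ random coordinates and apply Hoeffding's inequality, as in [15]. Linear classifiers on $k$ features have VC dimension $O(k\log n)$. The analysis in [12] assumes bounded weights and a small $G(\tau)$ at a fixed $\tau$, so in that setting a discriminative learner also needs only $O(\log n)$ examples.

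For Proposition 2, draw the random seed of $A$ in advance. Then $A$ has at most $2^{(n+1)k}$ possible outputs. Minimize training error over these and apply (4).

We now show that this factor of $n$ is needed. For $s\in\{-1,1\}^n$ and $|t|\le1/2$, let $P_{s,t}$ be the distribution in which $y$ is uniform and, given $y$, the products $yx_i$ are independent with means $ts_i$. We call $t$ the *strength* of the example. Flipping the label changes $t$ to $-t$.

Fix $0<\eta\le1/4$, let $n\ge64\log(2/\eta)$, and put

$$g=4\sqrt{\log(2/\eta)/n}\le 1/2.$$

Under $\mathcal D_s$, an example is *clear* ($t=1/2$) with probability $\eta^2$ and *faint* ($t=g$) otherwise. Its label is then flipped with probability $\eta$. Strengths are not observed. Every classifier has error at least $\eta$.

**Lemma 3** *There is a constant $C_\eta$ such that the following hold for every $\mathcal D_s$.*

1. *Naive Bayes has expected error at most $\eta+\eta^2/2$ when $m\ge C_\eta\log n$.*
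2. *Rounded naive Bayes has expected error at most $\eta+\eta^2/2$ when $m\ge C_\eta$. It overfits by at most $\eta^2$ when $m\ge C_\eta\log n$.*

**Proof.** Each $s_i\hat\theta_i$ is an average of $m$ iid signs with mean $\theta^*=\mathrm E\,t\in[\eta^2/4,1/2]$. Call feature $i$ *bad* if $|s_i\hat\theta_i-\theta^*|>\theta^*/2$. By Hoeffding's inequality this has probability at most $\pi_0=2\exp(-m\eta^4/128)$.

If no feature is bad, the numbers $s_iw_i$ from (1) are positive and within a factor of 4 of each other, because $2u\le\log\frac{1+u}{1-u}\le2.6u$ on $[0,3/4]$. If at most $n/4$ features are bad, the rounded weights satisfy $\sum_is_iw_i\ge n/2$. In both cases $\sum_is_iw_i\ge\|w\|\sqrt n/2$. By Hoeffding's inequality, the prediction on a test example then differs from its unflipped label with probability at most $\exp(-g^2n/8)=\eta^2/4$.

The two events fail with probability at most $n\pi_0$ and $4\pi_0$ respectively. These are at most $\eta^2/4$ for the stated $m$, which gives the error bounds.

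Finally, when no feature is bad, the rounded classifier equals $\operatorname{sign}(s\cdot x)$. This fixed classifier has equal expected training and test errors, so the overfit is at most $2n\pi_0\le\eta^2$. $\square$

Thus naive Bayes reads $s$ from the few clear examples and uses it to classify the faint ones. The next lemma constructs the false distribution that prevents a discriminative learner from doing the same.

**Lemma 4** *Let $m\le1/(16g^2)$, let $s$ be uniform, and let $S$ be drawn from $\mathcal D_s$. There is a uniformly distributed $s'\in\{-1,1\}^n$, defined jointly with $(s,S)$, such that for each $j$ the conditional distribution of $(x^{(j)},y^{(j)})$ given $s'$ is exactly $P_{s',g}$.*

**Proof.** Condition on the observed labels and on the signed strengths $t_1,\dots,t_m$. Let $z\in\{-1,1\}^m$ have independent coordinates with means $t_j$, and consider the compact convex set

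$$K=\{\mathrm E[\phi(z)z]:\ |\phi|\le1,\ \mathrm E\phi(z)=0\}\subset\mathbb R^m.$$

We claim that $K$ contains the ball of radius $1/4$ about the origin. Let $a$ be a unit vector and $X=\sum_ja_j(z_j-t_j)$. Since $|t_j|\le1/2$, we have $\mathrm EX^2\ge3/4$ and

$$\mathrm E(z_j-t_j)^4=(1-t_j^2)(1+3t_j^2)\le3(1-t_j^2)^2.$$

Hence $\mathrm EX^4\le3(\mathrm EX^2)^2$, and Hölder's inequality gives

$$\mathrm E|X|\ge(\mathrm EX^2)^{3/2}/(\mathrm EX^4)^{1/2}\ge1/2.$$

The choice $\phi=(\operatorname{sign}X-\mathrm E\operatorname{sign}X)/2$ yields $a\cdot\mathrm E[\phi z]=\mathrm E|X|/2\ge1/4$. This holds in every direction $a$, so the claim follows from the separating hyperplane theorem.

Since $g\sqrt m\le1/4$, there is a $\phi$ with $|\phi|\le1$ and $\mathrm E[\phi(z)z_j]=g$ for all $j$. For each feature $i$, let $z^i=(s_iy^{(j)}x_i^{(j)})_{j=1}^m$. These vectors are independent copies of $z$, and are independent of $s$. Independently for each $i$, draw a sign $u_i$ with conditional mean $\phi(z^i)$, and put $s'_i=s_iu_i$.

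Because $s$ is uniform and independent of $(z^i,u_i)_{i=1}^n$, so is $s'$. For fixed $j$, the products $s'_iy^{(j)}x^{(j)}_i=u_iz^i_j$ are therefore independent of $s'$ and of each other, and have mean $g$. This is true for all values of the labels and strengths, which proves the lemma. $\square$

The lemma concerns one example at a time. Taken together, the examples need not resemble a sample from $P_{s',g}$, since the clear ones reveal $s$. But the objective (3) is a sum over examples, so its expectation at a model chosen from $s'$ depends only on these marginals.

**Theorem 5** *Let $m\le n/(256\log(2/\eta))$, and let $s$ be uniform. If a discriminative learner overfits by at most $\delta$ on $\mathcal D_s$, on average over $s$, then*

$$\mathrm E\,L(f_S)\ \ge\ \frac{1-\eta}{2}-\frac{\delta}{2\eta}.\tag{5}$$

*In particular, if $\delta\le\eta^2$, its expected loss is at least $1/2-\eta$.*

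**Proof.** Write $\bar L=\mathrm E\,L(f_S)$, which we may assume is finite. Let $L_+$ and $L_-$ be the expected losses of $f_S$ on a fresh example from $P_{s,g}$ and from $P_{s,-g}$.

The bound on $m$ equals $1/(16g^2)$, so we may take $s'$ from Lemma 4. Given $s'$, draw a training set $S'$ of size $m$ from $\mathcal D_{s'}$, independently of $(s,S)$. Fix any internal randomness of the learner. Since $f_S$ minimizes (3),

$$\hat L_S(f_S)+R(f_S)\le\hat L_S(f_{S'})+R(f_{S'}).$$

The pairs $(s,S)$ and $(s',S')$ have the same distribution and take finitely many values. So the two penalties have the same finite expectation, and cancel. Given $s'$, each example in $S$ has distribution $P_{s',g}$ and is independent of $S'$. Taking expectations, and then averaging over the learner's randomness, gives

$$\bar L-\delta\le\mathrm E\,\hat L_S(f_S)\le L_+.\tag{6}$$

By (2), $L_-\ge1-L_+$. Discarding the nonnegative loss on clear examples, we obtain

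$$\bar L\ge(1-\eta^2)\big[(1-\eta)L_++\eta L_-\big]\ge\kappa L_++(1-\eta^2)\eta,$$

where $\kappa=(1-\eta^2)(1-2\eta)$. With (6), this gives $(1-\kappa)\bar L\ge(1-\eta^2)\eta-\delta$. Finally, $1-\kappa\le\eta(2+\eta)$ and $(1-\eta^2)/(2+\eta)\ge(1-\eta)/2$, which yields (5). $\square$

Lemma 3 and Theorem 5 compare the two approaches on the same distributions and under the same limit on overfitting. For every $m$ between $C_\eta\log n$ and a constant times $n$, rounded naive Bayes has error about $\eta$, and every discriminative learner has loss about $1/2$.

Ties in (3) may be broken in any way, even using the data. If (3) is minimized only to within $\zeta$, the proof gives (5) with $\delta+\zeta$ in place of $\delta$.

For the 0-1 loss, (6) also shows what success would require. Here $\bar L\ge\eta+\kappa L_+$, so the expected training error is at most $3(\bar L-\eta)$. A discriminative learner that approaches the noise level must fit almost all of the flipped labels.

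The same construction shows that Proposition 2 is tight in both $n$ and $k$.

**Corollary 6** *Let $k\le2^n$ be a power of two. There is a family of distributions on at most $2n$ binary features on which a generative classifier reaches expected error $2\eta$ with $O_\eta(k)$ examples, while any discriminative learner that overfits by at most $\eta^2/2$ needs $\Omega_\eta(nk)$ examples to reach average loss below $1/2-\eta$.*

**Proof.** Use $\log_2k$ extra features to hold a uniformly random address, and give each address its own independent vector $s$. Fit rounded naive Bayes separately at each address. With $O_\eta(k)$ examples, the address of the test point has been seen $C_\eta$ times with probability at least $1-\eta^2/2$, and Lemma 3 applies.

For the lower bound, let $m_0=\lfloor1/(16g^2)\rfloor$ and $m\le km_0/2$. Apply Lemma 4 at each address with at most $m_0$ examples, and set $s'=s$ at the others. Then $s'$ is uniform and independent of the addresses. By Markov's inequality, a given example lies at an overfull address with probability $q\le1/2$. By symmetry, this event is independent of its own address.

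So (6) becomes $\bar L-\delta\le(1-q)L_++q\bar L$, which implies $L_+\ge\bar L-2\delta$. The rest of the proof of Theorem 5 is unchanged. $\square$

## 4 Independent features

The distributions $\mathcal D_s$ violate the naive Bayes assumption, because the features of an example share its strength. When the assumption holds, we can describe the gap model by model.

Give feature $i$ any two densities $p_i,q_i$, on any space. In the model with *orientation* $s\in\{-1,1\}^n$, the label is uniform and the features are conditionally independent, with $x_i\sim p_i$ if $ys_i=1$ and $x_i\sim q_i$ otherwise. The orientation is unknown and uniform. We write $\varepsilon_s$ for error under this model.

For densities $p,q$, put

$$\alpha(p,q)=1-\int\sqrt{pq},\qquad \Delta(p,q)=\frac12\int\frac{(p-q)^2}{p+q}.$$

We use three standard facts. First, $\alpha\le\Delta\le2\alpha$. Second, the total variation distance satisfies $\alpha\le\mathrm{TV}\le\sqrt{2\alpha}$, and the Bayes error for two equally likely classes is $(1-\mathrm{TV})/2$. Third, $1-\alpha$ is multiplicative over product distributions.

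Number the features so that $\alpha_i=\alpha(p_i,q_i)$ is nonincreasing, and define

$$A_d=\sum_{i\le \min(d,n)}\alpha_i,\qquad B_m=\sum_{i=1}^n\alpha_i\big(1-(1-\alpha_i)^m\big).$$

**Theorem 7** *For any $p_1,q_1,\dots,p_n,q_n$ and any $d,m\ge1$:*

1. *Naive Bayes, with each $\hat p(x_i|y)$ set to its posterior mean given $m$ examples, has expected error at most $\frac12\exp(-B_m/2)$.*
2. *For each $s$, the Bayes rule on the first $d$ features has error at most $\frac12\exp(-A_d)$. There are at most $2^d$ such rules.*
3. *Every class $\mathcal H$ of VC dimension at most $d$ satisfies $\mathrm E_s\inf_{h\in\mathcal H}\varepsilon_s(h)\ge\frac12-C\sqrt{A_d}$.*

**Proof.** Part 2 follows from the facts above. For the others, condition on the training labels. Let $Q_i^+$ and $Q_i^-$ be the distributions of the $m$ training values of feature $i$ when $s_i=1$ and $s_i=-1$. Then $\alpha(Q_i^+,Q_i^-)=1-(1-\alpha_i)^m$.

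Given $S$, the signs $s_i$ are independent, with means $b_i=(Q_i^+-Q_i^-)/(Q_i^++Q_i^-)$. A test example therefore follows the naive Bayes model with class-conditional densities

$$r_i^\pm=\tfrac12\big[(1\pm b_i)p_i+(1\mp b_i)q_i\big],$$

and the classifier in part 1 is the Bayes rule for this model. Direct substitution gives $\Delta(r_i^+,r_i^-)=b_i^2\Delta(p_i,q_i)$ and $\mathrm Eb_i^2=\Delta(Q_i^+,Q_i^-)$. Hence

$$\tfrac12\alpha_i\big(1-(1-\alpha_i)^m\big)\le\mathrm E\,\alpha(r_i^+,r_i^-)\le4m\alpha_i^2.\tag{7}$$

The conditional error is at most $\frac12\prod_i(1-\alpha(r_i^+,r_i^-))$. The factors are independent, so part 1 follows.

For part 3 we may assume $0<A_d\le1/8$, the other cases being trivial. Take $m=\lfloor d/(8A_d)\rfloor\ge d/(16A_d)$. For $i>d$ we have $\alpha_i\le A_d/d$, so $\mathrm{TV}(Q_i^+,Q_i^-)\le\sqrt{2m\alpha_i}\le1/2$. Normalizing $\min(Q_i^+,Q_i^-)$ thus gives a distribution $Q_i^0\le2Q_i^\pm$.

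Draw uniform orientations $s,s'$ that agree on the first $d$ coordinates and are independent elsewhere. Generate the training values of each feature independently, as follows.

- For $i\le d$, use $Q_i^{s_i}$.
- For $i>d$ with $s_i\ne s'_i$, use $Q_i^0$.
- For $i>d$ with $s_i=s_i'$, use $2Q_i^{s_i}-Q_i^0$.

Given $s$ alone, $S$ is an iid sample from the model with orientation $s$. The same is true of $s'$.

Let $h_{s'}\in\mathcal H$ be any classifier chosen as a function of $s'$. Then $\mathrm E\,\hat\varepsilon_S(h_{s'})=\mathrm E\,\varepsilon_{s'}(h_{s'})$. Given $s'$, the features beyond the first $d$ of a test example with orientation $s$ are independent of its label and of its other features. So $\mathrm E\,\varepsilon_s(h_{s'})\ge\frac12-\frac12\sqrt{2A_d}$. Applying (4) under orientation $s$,

$$\mathrm E\,\varepsilon_{s'}(h_{s'})\ge\tfrac12-\tfrac12\sqrt{2A_d}-C\sqrt{d/m}.$$

Since $d/m\le16A_d$, part 3 follows by letting $h_{s'}$ approach the infimum. $\square$

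Every feature contributes to $B_m$, even if the sample says very little about its orientation. A class of small VC dimension cannot collect these contributions, however many there are. The next result measures the largest possible difference.

**Corollary 8** *Suppose some algorithm has average error $\bar\varepsilon$ with $m$ examples, and let $0<\epsilon_0\le1/2$. With $d=\lceil2\sqrt{nm}\log(1/\epsilon_0)/\epsilon_0\rceil$, the rules in part 2 of Theorem 7 have average error at most $\bar\varepsilon+\epsilon_0$.*

*Conversely, let $a\ge1$ and $m\le n/a^2$. There is a model with binary features on which naive Bayes has error at most $\exp(-a^2/4)$ with $m$ examples, while every class with $\mathrm E_s\inf_{h}\varepsilon_s(h)\le0.49$ has VC dimension $\Omega(\sqrt{nm}/a)$.*

**Proof.** If $A_d\ge\log(1/\epsilon_0)$, the first claim follows from part 2. Otherwise $\alpha_i\le\log(1/\epsilon_0)/d$ for $i>d$, and (7) gives $\sum_{i>d}\mathrm E\,\alpha(r_i^+,r_i^-)\le\epsilon_0^2$. Reveal $s_1,\dots,s_d$ to the algorithm, which can only help it. Given $S$, the two class-conditional distributions of the remaining features have expected total variation distance at most $\sqrt2\,\epsilon_0$. Ignoring these features therefore raises the optimal error by at most $\epsilon_0$.

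For the converse, take all $\alpha_i=a/\sqrt{nm}$. Then $m\alpha_i\le1$, so $B_m\ge nm\alpha_1^2/2=a^2/2$, while $A_d\le da/\sqrt{nm}$. Apply parts 1 and 3. $\square$

## 5 Learners that overfit

The restriction on overfitting in Theorem 5 cannot be removed. A model family can reward a hypothesis for storing part of the training set, and then run another algorithm on what is stored. To state this, partition the input space into countably many cells (single points, if it is finite).

**Proposition 9** *Let $A$ be any algorithm that uses $k$ examples, let $0<\epsilon_0\le1/2$, and let $m\ge\max\{2k,8\log(1/\epsilon_0)\}/\epsilon_0$. There is a discriminative learner with 0-1 loss with the following property. On every $\mathcal D$ that gives each cell probability at most $\beta$, its expected error with $m$ examples exceeds that of $A$ by at most $2\epsilon_0+m^2\beta$, however ties are broken.*

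**Proof.** Independently give each cell a mark $r$, equal to $1$, $-1$ or $0$ with probabilities $\epsilon_0$, $\epsilon_0$ and $1-2\epsilon_0$, and a uniform priority in $[0,1]$. Call $x$ *marked* if $r(x)\ne0$.

There is one model $f_U$ for each finite set $U$ of inputs. Label the marked points of $U$ by $-r(x)$, and run $A$ on the first $k$ of them in order of priority. Call the result $h_U$, taking it to be constant if there are fewer than $k$. Let $f_U$ equal $r$ on marked points and $h_U$ on unmarked points, except that its sign is reversed on $U$. Choose $R$ so that, in units of training mistakes, each marked point of $U$ costs $1/2$ and each unmarked point costs $1/(4m)$.

Suppose the training inputs are distinct. The mistakes and penalties on marked points are minimized by putting in $U$ exactly those marked training inputs with $r(x^{(j)})=-y^{(j)}$. Any other choice costs at least $1/2$ more. The mistakes and penalties on unmarked points can always be brought down to at most $1/4$. Hence every minimizer has exactly this marked part, and contains only training inputs.

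Except with probability $m^2\beta$, the training inputs and the test input lie in distinct cells. Up to this event, we may give each example its own independent mark and priority. Each training example is then stored as a marked point with probability $\epsilon_0$, independently of its value. By the Chernoff bound, fewer than $k$ are stored with probability at most $\exp(-\epsilon_0m/8)\le\epsilon_0$. Otherwise $A$ receives $k$ iid examples. The test example is misclassified only if $h_U$ errs or $r(x)=-y$, and the latter has probability $\epsilon_0$. $\square$

This learner passes only an $\epsilon_0$ fraction of its examples to $A$. We now show that such waste is unavoidable. Let

$$\mu\sim N(0,\gamma^2I_n),\qquad x=y(\mu+\xi),\qquad\xi\sim N(0,I_n),$$

with $y$ uniform. Put $\lambda^2=n\gamma^2$, and assume $1\le\lambda^2\le n$. Gaussian naive Bayes for this model thresholds $\hat\mu\cdot x$, where $\hat\mu=\frac1m\sum_jy^{(j)}x^{(j)}$. We assume that learners' outputs exist and are measurable.

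**Theorem 10** *On average over $\mu$, for every $m\ge1$:*

1. *Gaussian naive Bayes has error at most $\exp\big(-\frac18\min\{\lambda^2,\ m\lambda^4/n\}\big)$.*
2. *Every discriminative learner with 0-1 loss that breaks ties by a fixed order on $\mathcal F$ has error at least $\min\{\frac18,\ cn/(\lambda^4m)\}$, whether or not it overfits.*

**Proof.** The quantity $y\,\hat\mu\cdot x$ is a sum of $n$ independent products of centered Gaussian pairs. Their correlation $\rho>0$ satisfies

$$\rho^2=\frac{\gamma^4}{(\gamma^2+1/m)(\gamma^2+1)}\ge\tfrac14\min\{\gamma^2,m\gamma^4\}.$$

For standard Gaussians $Z,Z'$ with correlation $\rho$, we have $\mathrm E\exp(-\rho ZZ'/(1-\rho^2))=\sqrt{1-\rho^2}$. Markov's inequality bounds the error by $(1-\rho^2)^{n/2}$, proving part 1.

For part 2, fix the learner's randomness and suppose its average error is $\bar\varepsilon\le1/8$. Draw $N=m+1$ examples, with noise vectors $\xi_1,\dots,\xi_N$. Let $f_j$ be the output when example $j$ is left out, and let $M$ be the set of $j$ such that $f_j$ misclassifies example $j$. Then $\Pr[j\in M]=\bar\varepsilon$.

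If $j\notin M$, adding the loss on example $j$ to the objective leaves its value at $f_j$ unchanged and lowers no other value. So $f_j$ is the first minimizer of the objective that includes all $N$ losses, each with weight $1/m$. Thus all $f_j$ with $j\notin M$ equal a single model $f$. (If there is no such $j$, put $f=f_1$.) The average error of $f$ is at most $2\bar\varepsilon$.

For a classifier $h$, let $a_h(\mu)$ be $1/2$ minus its error under $\mu$. Then $a_h(\mu)=\frac12\mathrm E\,\psi(\mu+\xi)$, where $\psi(z)=(h(z)-h(-z))/2$. Hence $a_h$ is odd and smooth, with $\|\nabla a_h\|\le1/2$. Let $\mu'$ be an independent copy of $\mu$, and put

$$\mu_t=\mu\cos t+\mu'\sin t,\qquad\dot\mu_t=-\mu\sin t+\mu'\cos t.$$

The centered Gaussian vector $\dot\mu_t+\gamma^2\sin t\sum_j\xi_j$ is uncorrelated with $\mu_t$ and with every $\mu+\xi_j$. It is therefore independent of $(\mu_t,f)$. Since $\mathrm E\,a_f(\mu')=0$, integrating the derivative of $a_f(\mu_t)$ gives

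$$\tfrac14\le\mathrm E\,a_f(\mu)=\gamma^2\int_0^{\pi/2}\sin t\ \mathrm E\Big[\nabla a_f(\mu_t)\cdot\sum_j\xi_j\Big]dt.\tag{8}$$

Fix $t$, and write $v=\nabla a_f(\mu_t)$ and $v_j=\nabla a_{f_j}(\mu_t)$. The vector $v_j$ is independent of $\xi_j$, and equals $v$ when $j\notin M$. So the expectation inside the integral is

$$\mathrm E\sum_{j\in M}(v-v_j)\cdot\xi_j\le\tfrac12\mathrm E\Big\|\sum_{j\in M}\xi_j\Big\|+\sum_j\mathrm E\big[1\{j\in M\}\,|v_j\cdot\xi_j|\big].\tag{9}$$

Given $v_j$, the variable $v_j\cdot\xi_j$ is Gaussian with variance at most $1/4$. The Gaussian tail bound shows that the last sum is at most $CN\bar\varepsilon\sqrt{\log(1/\bar\varepsilon)}$.

For the first term, put $V_I=\|\sum_{j\in I}\xi_j\|^2/|I|$ for each fixed nonempty set $I$, and $V_\emptyset=0$. Then $\mathrm E\exp(V_I/4)\le2^{n/2}$. With $\pi(I)=\Pr[M=I]$, Jensen's inequality gives

$$\mathrm E\big[V_M/4+\log\pi(M)\big]\le\log\mathrm E\sum_I\pi(I)\exp(V_I/4)\le n/2.$$

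The entropy of $M$ is at most $2N\bar\varepsilon\log(1/\bar\varepsilon)$, by subadditivity. So $\mathrm EV_M\le2n+8N\bar\varepsilon\log(1/\bar\varepsilon)$. By the Cauchy–Schwarz inequality, $\mathrm E\|\sum_{j\in M}\xi_j\|\le\sqrt{N\bar\varepsilon\,\mathrm EV_M}$. Combining (8) and (9),

$$\tfrac14\le C\,\frac{\lambda^2}{n}\Big(\sqrt{nN\bar\varepsilon}+N\bar\varepsilon\sqrt{\log(1/\bar\varepsilon)}\Big).$$

Let $\Phi$ be the normal distribution function. The average Bayes error is $\mathrm E\,\Phi(-\|\mu\|)\ge\Phi(-\lambda)$, so $\log(1/\bar\varepsilon)\le C\lambda^2$. With $u=N\bar\varepsilon\lambda^4/n$, we conclude that $1/4\le C(\sqrt u+u)$. Hence $u\ge c$. $\square$

Suppose $k=n/\lambda^4\ge1$ and $\exp(-\lambda^2/8)\le\epsilon_0<1/32$. Naive Bayes reaches error $\epsilon_0$ with $O(k\log(1/\epsilon_0))$ examples. To reach even $4\epsilon_0$, the learners in part 2 need $\Omega(k/\epsilon_0)$. Proposition 9, with small cubes as cells, shows that $O(k\log(1/\epsilon_0)/\epsilon_0)$ suffice for one of them. When instead $\lambda^2=n$, naive Bayes has error at most $\exp(-n/8)$ after one example, and matching it takes $\Omega(\exp(n/8)/n)$ examples.

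## 6 Discussion

Earlier comparisons fix the discriminative method or its symmetries. Efron [6] computed the asymptotic efficiency of logistic regression for Gaussian classes. Ng [11] proved a linear lower bound for rotationally invariant algorithms, on problems that $L_1$ regularization solves. Zheng et al. [18] extended [12] to many classes and to the logistic loss. The closest result is that of Sabato, Srebro and Tishby [14], who showed that for two spherical Gaussians, large-margin linear classification needs order $n/\lambda^2$ examples while the generative rule needs $O(n/\lambda^4)$. This is the relation in Corollary 8, for one model and one method. Our lower bounds hold for every model family. Long, Servedio and Simon [8] give a separation in the opposite direction.

Nagarajan and Kolter [9] and Glasgow et al. [7] showed that uniform convergence can fail on classes containing the outputs of particular algorithms. Their transformed training sets are precursors of our couplings. Negrea, Dziugaite and Roy [10] responded by passing to surrogate classifiers. Theorem 7 rules out every class chosen without knowledge of the orientation, and Theorem 5 constrains the learner itself, however it is analyzed. Alon et al. [1] found learnable partial concept classes that defeat empirical risk minimization in a distribution-free setting. In [2, 3], memorization is forced by the problem. In Theorem 5 it is forced by the method, since rounded naive Bayes does not overfit.

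Several of our tools are borrowed. Identity (8) is a fingerprinting argument in the style of [5], adapted to arbitrary classifiers. The entropy bound on $\mathrm EV_M$ follows the idea of [13]. Hypotheses that encode the training set appear in [16], where they make risk minimization fail.

Three limits of our results should be kept in mind. First, Theorem 5 judges each learner by its own loss. A learner with a surrogate loss can stay near chance in that loss and still predict the right signs. For instance, as the penalty in ridge logistic regression tends to infinity, its direction tends to the generative estimate $\hat\mu$. Second, the naive Bayes models of Sections 3 and 5 have no intercept. An intercept estimated in the usual way could overwhelm the small margins of faint examples. Third, Theorem 10 concerns the 0-1 loss and needs ties to be broken independently of the data, since otherwise any algorithm could be hidden in the tie-breaking rule.

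It remains open whether the factor $\log(1/\epsilon_0)$ between Proposition 9 and Theorem 10 can be removed, and whether the error exponent $A_d$ in Theorem 7 is optimal when it is large.
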